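# AUTOMATIC ORDER BOUNDEDNESS OF EQUIVARIANT CONVEX OPERATORS ON $L^0$ OF COMPACT CONNECTED LIE GROUPS, WITH APPLICATIONS TO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $K$ be a compact connected Lie group and $\Omega$ a homogeneous space of $K$ of positive dimension. We prove that every convex equivariant operator $U:L^0(\Omega)\to L^0(K)$ has the form $Uf(k)=p(f(k\omega_1),\dots,f(k\omega_n))$, with $p$ convex on $\mathbb R^n$. No continuity or boundedness is assumed. Hence such operators are order bounded, and the linear ones are order continuous. For free measure-preserving actions of an abelian group on a nonatomic standard probability space, with ergodic torsion subgroup, order boundedness is automatic exactly when the group contains $\mathbb Z^2$. As applications, we obtain sandwich, Farkas and Kuhn-Tucker-type theorems in $L^0(K)$, whose multipliers are finite difference operators.

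*Mathematics Subject Classification:* 46A40, 46A16, 43A22, 47N10.

*Keywords:* vector lattice, equivariant operator, convex operator, automatic continuity, order continuous functional, Kuhn-Tucker theorem.

## 1. Introduction

Hahn-Banach-type theorems for operators with values in a vector lattice are existence results of an algebraic nature. In applications one wants the linear operators they produce to be order continuous. In [2], Boccuto obtains order continuous invariant and equivariant minorants, subgradients and multipliers. His main examples of domains include the spaces $L^0$ of measurable functions, and the additional hypothesis of his sandwich theorem is *local order boundedness* of one of the convex operators involved. Without symmetry some such hypothesis is needed, since $L^0$ carries many linear operators that are not order bounded, even band preserving ones (see [4]).

In this paper we ask whether *equivariance alone can force order boundedness*. We prove that it does for compact connected Lie groups acting on homogeneous spaces of positive dimension, and we determine all the operators in question (Theorem 3.7). For instance:

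- every linear map of $L^0(\mathbb T)$ into itself which commutes with translations is a finite linear combination of translations;
- every convex map of $L^0(S^d)$ into itself, $d\ge2$, which commutes with rotations has the form $Uf(x)=p(f(x),f(-x))$.

These facts follow from a theorem on measure-preserving actions (Theorem 3.1), which does not use amenability. For free actions of abelian groups with ergodic torsion subgroup we obtain a necessary and sufficient condition (Theorem 3.9).

The closest earlier results are of two kinds. Kwapień [7] represented the linear operators on $L^0$ that are *assumed* continuous in measure. On the other hand, automatic continuity of translation-invariant linear maps has been studied in Banach spaces (see, e.g., [5, 10, 12]) and in the space of test functions [9]. Those theories rely on local convexity, while $L^0$ of a nonatomic measure has no nonzero continuous functional and no Fourier transform. For translation-commuting maps with measurable values see also [8], and for a related rigidity of derivations see [1]. We know of no earlier theorem covering all linear translation-commuting maps of $L^0(\mathbb T)$, or the convex ones.

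Several known ideas enter the proof. We use the separating space and a gliding hump as in [5, 12]. Proposition 3.2 combines the quadratic growth argument behind one-ended subforests [3] with a Baire argument of the type in [13]. The lifting in Lemma 3.5 follows Kalton and Peck [6], and Lemma 3.6 adapts Kwapień's theorem to seminorms. The main new point is Lemma 3.4: although the range is not locally bounded, the symmetry makes the separating space normable.

## 2. Preliminaries

Let $(\Omega,\mu)$ and $(\Omega',\mu')$ be standard probability spaces. Put $X=L^0(\Omega)$ and $R=L^0(\Omega')$, and let $X_{\mathbb C}$ be the complexification of $X$. Relations between measurable functions or sets are meant almost everywhere. We write $\operatorname{supp}f=\{f\ne0\}$. The F-norm $\|f\|_0=\int\min(|f|,1)$ defines convergence in measure. An infimum in $R$ is the pointwise infimum of a countable subfamily, and order bounded linear operators from $X$ to $R$ are order continuous (see [2, Remark 1]).

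A group $G$ acts on both spaces by measure-preserving transformations, and on functions by $gf=f\circ g^{-1}$. An operator $U:X\to R$ is *equivariant* iff $U(gf)=gU(f)$ for all $g$ and $f$. It is *order bounded* iff it maps order intervals into order bounded sets. This implies local order boundedness at every point, in the sense of [2]. A measurable map $\tau:\Omega'\to\Omega$ is *nonsingular* iff preimages of null sets are null.

**Assumptions 2.1.** We consider the following conditions.

2.1.1) $G$ contains a copy of $\mathbb Z^2$ acting freely on $\Omega$, that is, its nontrivial elements have null sets of fixed points.

2.1.2) $G$ contains an abelian torsion subgroup acting ergodically on $\Omega'$.

2.1.3) $G$ is a compact connected Lie group, and $\Omega'=G$, with Haar measure and left translations.

The first implies that $\mu$ is nonatomic. Each of the other two implies that $G$ is ergodic on $\Omega'$.

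An *$R$-valued seminorm* on a vector space $Y$ is a subadditive, absolutely homogeneous map $N:Y\to R^+$. For a subspace $E\subset Y$, let $\operatorname{supp}E$ be the essential union of the sets $\operatorname{supp}N(y)$, $y\in E$.

**Lemma 2.2.** *We have $\mu'(\operatorname{supp}E)=\sup_{y\in E}\mu'(\operatorname{supp}N(y))$.*

*Proof.* Given $y,y'\in E$, the sets $(\operatorname{supp}N(y)\cup\operatorname{supp}N(y'))\setminus\operatorname{supp}N(y+\lambda y')$, $\lambda\in\mathbb R$, are pairwise disjoint by the triangle inequality. So one of them is null, and the supports form an upward directed family. □

We will use Ragozin's theorem: on a compact connected simple Lie group of dimension $m$, the convolution of $m$ continuous central measures is absolutely continuous. Applied to conjugacy classes, factor by factor, it gives the following.

**Proposition 2.3** ([11]). *Let $P$ be a finite product of centreless compact connected simple Lie groups, and $m\ge\dim P$. Let $c_1,\dots,c_m\in P$ have nontrivial components in every factor. If $k_1,\dots,k_m$ are independent and Haar distributed, then the law of $k_1^{-1}c_1k_1\cdots k_m^{-1}c_mk_m$ is absolutely continuous.*

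## 3. The main results

**Theorem 3.1.** *Assume 2.1.1), and either 2.1.2) or 2.1.3). Let $U:X\to R$ be convex and equivariant. Then there are $n\ge0$, nonsingular maps $\tau_1,\dots,\tau_n:\Omega'\to\Omega$ and a function $p:\Omega'\times\mathbb R^n\to\mathbb R$, measurable in the first variable and convex in the second, such that*
$$Uf(x)=p\big(x,f(\tau_1x),\dots,f(\tau_nx)\big),\qquad f\in X.\tag{1}$$
*The set $F(x)=\{\tau_1x,\dots,\tau_nx\}$ has $n$ elements, and $F(gx)=gF(x)$ a.e. for each $g\in G$. In particular, $U$ is order bounded and continuous in measure. If $U$ is linear, it is order continuous.*

We begin with the real-valued case.

**Proposition 3.2.** *Under 2.1.1), every $G$-invariant real seminorm on $X$ is zero.*

*Proof.* Let $u,v$ generate the copy of $\mathbb Z^2$. For $n\in\mathbb Z^2$ put $t_n=u^{n_1}v^{n_2}$ and $|n|=\max(|n_1|,|n_2|)$. We first claim that, for every pair $\lambda=(\lambda_1,\lambda_2)\in\mathbb T^2$ of unimodular numbers,
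$$X_{\mathbb C}=(u-\lambda_1)X_{\mathbb C}+(v-\lambda_2)X_{\mathbb C}.\tag{2}$$
Put $\pi(n)=\lambda_1^{-n_1}\lambda_2^{-n_2}t_n$. By telescoping, $h-\pi(n)h=(u-\lambda_1)a+(v-\lambda_2)b$, where the supports of $a$ and $b$ have measure at most $|n|\,\mu(\operatorname{supp}h)$.

Let $A_0=\Omega$. For $k\ge1$ choose a set $A_k$, maximal up to null sets, whose translates $t_nA_k$, $|n|\le2^k$, are pairwise disjoint. Then $\mu(A_k)\le4^{-k}$. By freeness and maximality, the translates with $|n|\le2^{k+1}$ cover $\Omega$.

Let $f_0\in X_{\mathbb C}$. Given $f_k$ vanishing off $A_k$, split $A_k$ into sets $B_n$, $|n|\le2^{k+2}$, with $t_nB_n\subset A_{k+1}$, and put $f_{k+1}=\sum_n\pi(n)(1_{B_n}f_k)$. This function vanishes off $A_{k+1}$, and
$$f_k-f_{k+1}=(u-\lambda_1)a_k+(v-\lambda_2)b_k,$$
where $a_k,b_k$ have supports of measure at most $2^{2-k}$. So $\sum a_k$ and $\sum b_k$ converge in measure, and $f_k\to0$. This proves (2).

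Now let $q$ be an invariant seminorm and $\varphi$ a linear functional with $|\varphi|\le q$, extended complex linearly. By the Hahn-Banach theorem it suffices to prove that $\varphi=0$. For $f\in X_{\mathbb C}$ the family $(\varphi(t_nf))_n$ is bounded. Hence
$$S_f\Big(\sum c_nz^n\Big)=\sum c_n\varphi(t_nf)$$
is a bounded functional on the Wiener algebra $A$ of absolutely convergent Fourier series on $\mathbb T^2$. We have $S_{uf}(\Phi)=S_f(z_1\Phi)$ and $S_{vf}(\Phi)=S_f(z_2\Phi)$. Using (2) three times, we find for every $\lambda$ an integer $M$ with
$$|S_f(\Phi)|\le M\sum_{j=0}^3\big\|(z_1-\lambda_1)^j(z_2-\lambda_2)^{3-j}\Phi\big\|_A\quad\text{for all }\Phi\in A.\tag{3}$$
Suppose that the support $\Sigma$ of the distribution $S_f$ is nonempty. For fixed $M$, condition (3) is closed in $\lambda$. By Baire's theorem there is an open set $O$ meeting $\Sigma$, such that (3) holds with a single $M$ for all $\lambda\in\Sigma\cap O$.

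Let $\Phi$ be smooth and supported in $O$. Take a smooth partition of unity $\theta_1,\dots,\theta_{l^2}$, supported in squares of side $O(1/l)$, with derivatives of order $k\le3$ of size $O(l^k)$. If the support of $\theta_i\Phi$ misses $\Sigma$, then $S_f(\theta_i\Phi)=0$. Otherwise choose $\lambda$ in the intersection. The functions $\Psi=(z_1-\lambda_1)^j(z_2-\lambda_2)^{3-j}\theta_i\Phi$ have derivatives of order $k\le3$ of size $O(l^{k-3})$, and supports of area $O(l^{-2})$. Thus
$$|\widehat\Psi(n)|\le Cl^{-5}(1+|n|/l)^{-3},\qquad \|\Psi\|_A=O(l^{-3}).$$
By (3), $S_f(\Phi)=O(l^2\cdot l^{-3})$. Letting $l\to\infty$, we see that $S_f$ vanishes on $O$, a contradiction. Therefore $S_f=0$, and $\varphi(f)=S_f(1)=0$. □

**Remark 1.** Under 2.1.1), a convex invariant set $W\subset X$ having $0$ as an algebraic interior point is all of $X$. Indeed, the Minkowski functional of $W\cap(-W)$ is an invariant seminorm. So Theorem 3.1 also covers operators with such domains.

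In the next four lemmas we assume the hypotheses of Theorem 3.1 on the actions, and we fix an equivariant $R$-valued seminorm $N$ on $X$. We extend it to $X_{\mathbb C}$ by $N(f)=\bigvee_\theta N(\operatorname{Re}(e^{i\theta}f))$.

Let $Y$ be the completion of $X_{\mathbb C}/\ker N$ for the F-norm $\|N(\cdot)\|_0$. The group $G$ acts on $Y$ by linear isometries, $N$ extends continuously and equivariantly to $Y$, and the canonical map $T:X_{\mathbb C}\to Y$ is equivariant. Its *separating space*
$$\mathfrak S=\{y\in Y:\ Tf_k\to y\text{ for some sequence }f_k\to0\}$$
is a closed invariant subspace. By the closed graph theorem for F-spaces, the induced map $X_{\mathbb C}\to Y/\mathfrak S$ is continuous.

For a character $\psi$ of a finite abelian subgroup $E\subset G$, put $e_\psi=|E|^{-1}\sum_{c\in E}\overline{\psi(c)}\,c$. We call $\psi$ *full* iff $\operatorname{supp}(e_\psi\mathfrak S)=\Omega'$.

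**Lemma 3.3.** *If $H_1\subset H_2\subset\cdots$ are finite abelian subgroups of $G$, then the number of full characters of $H_n$ is bounded in $n$.*

*Proof.* Suppose not. By the pigeonhole principle we can choose inductively compatible characters $\chi_n$ of $H_n$, such that the number of full extensions of $\chi_n$ to $H_m$ is unbounded in $m$. They define a character $\chi$ of $\bigcup H_n$. Hence there are $n_0<n_1<\cdots$, full characters $\psi_j$ of $H_{n_j}$ agreeing with $\chi$ on $H_{n_{j-1}}$, and elements $t_j\in H_{n_j}$ with $\psi_j(t_j)\ne\chi(t_j)$.

Put $a_j=t_j-\chi(t_j)$. Then $a_je_{\psi_i}=0$ for $i>j$, while $a_je_{\psi_j}$ is a nonzero multiple of $e_{\psi_j}$. We construct $f_j\in e_{\psi_j}X_{\mathbb C}$ with $\|f_j\|_0\le2^{-j}$ and
$$\mu'\big\{N\big(a_jT(f_1+\dots+f_j)\big)>2j\big\}>1/2.\tag{4}$$
By Lemma 2.2 there is $y\in e_{\psi_j}\mathfrak S$ with $\mu'(\operatorname{supp}N(y))>1/2$. After multiplying $y$ by a large scalar, (4) holds with $y$ in place of $Tf_j$. Take $h_k\to0$ with $Th_k\to y$. Then $f_j=e_{\psi_j}h_k$ works for large $k$.

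Let $f=\sum f_j$. Since $a_j$ is continuous on $X_{\mathbb C}$, we have $a_jf=a_j(f_1+\dots+f_j)$. So the function in (4) equals $N(a_jTf)$, which is at most $t_jN(Tf)+N(Tf)$. Thus $\mu'\{N(Tf)>j\}>1/4$ for every $j$, which is impossible. □

**Lemma 3.4.** *There is $d\ge1$ such that, for all $y\in\mathfrak S$ and $s>0$,*
$$\mu'\{N(y)>s\}<1/d\quad\Longrightarrow\quad N(y)\le ds.\tag{5}$$

*Proof.* By homogeneity we may take $s=1$. Under 2.1.2), let $H$ be a countable ergodic abelian torsion subgroup, which exists because $L^2(\Omega')$ is separable. Under 2.1.3), let $H$ be the torsion subgroup of the centre $Z$ of $G$; it is countable and dense in $Z$. Write $H$ as an increasing union of finite groups $H_n$.

In both cases the centralizer of $H$ is ergodic on $\Omega'$. For every character $\psi$ of $H_n$ it preserves $e_\psi\mathfrak S$, and hence the support of this space. So $\psi$ is full iff $e_\psi\mathfrak S\ne0$. Consequently every full character of $H_n$ has a full extension to $H_{n+1}$. By Lemma 3.3, this extension is unique for all $n$ from some $n_0$ on. Put $E=H_{n_0}$. For each character $\psi$ of $E$, the group $H$ then acts on $e_\psi\mathfrak S$ by a character, so $N(y)$ is $H$-invariant for $y\in e_\psi\mathfrak S$.

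We claim that there are $\eta,M>0$ with the following property:

3.4.1) if $y\in\mathfrak S$, $N(y)$ is $H$-invariant and $\mu'\{N(y)>1\}<\eta$, then $N(y)\le M$.

This implies the lemma with $d=|E|\max(1,M,1/\eta)$. Indeed, $y=\sum_\psi e_\psi y$ and $\mu'\{N(e_\psi y)>1\}\le|E|\,\mu'\{N(y)>1\}$.

If $H$ is ergodic, then $N(y)$ is constant and 3.4.1) is clear. There remains case 2.1.3) with $G$ nonabelian. Then $P=G/Z$ is a product of centreless simple groups. Choose a circle subgroup of $G$ which projects nontrivially to every factor, and a prime $\ell$ dividing none of the orders of the kernels of these projections. Apply Lemma 3.3 to the subgroups of order $\ell^n$, $n\geq1$, of this circle. One of them, say $C$, has a character $\psi$ that is not full. Every $c\in C\setminus\{1\}$ has nontrivial components in all factors of $P$.

The set $A=G\setminus\operatorname{supp}(e_\psi\mathfrak S)$ has positive measure. For $y\in\mathfrak S$ we have $N(e_\psi y)=0$ on $A$, and hence
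$$N(y)\le\sum_{c\in C\setminus\{1\}}cN(y)\quad\text{on }A.$$
Let $y$ be as in 3.4.1). By density of $H$ in $Z$, the function $N(y)$ has a Borel representative $r$ which factors through $P$. Apply the last inequality to $g^{-1}y$, for each $g\in G$, and use Fubini's theorem with $x=gk$. We get
$$r(x)\le\sum_{c\ne1}r(xk^{-1}ck)\quad\text{for a.e. }(x,k)\in G\times A.$$
Iterating $m=\dim G$ times, we obtain, for a.e. $(x,k_1,\dots,k_m)\in G\times A^m$,
$$r(x)\le\sum_{c_1,\dots,c_m\ne1}r\big(xk_1^{-1}c_1k_1\cdots k_m^{-1}c_mk_m\big).\tag{6}$$
By Proposition 2.3, the finitely many laws in $P$ of the products $k_1^{-1}c_1k_1\cdots k_m^{-1}c_mk_m$ are absolutely continuous. Choose $\eta$, independently of $y$, so that each of them gives mass less than $(\mu'(A)/|C|)^m$ to every set of Haar measure less than $\eta$. Then, for each $x$, the tuples $(k_i)$ for which some term in (6) exceeds $1$ have measure less than $\mu'(A)^m$. So for a.e. $x$ there is a tuple for which (6) holds and all its terms are at most $1$. This gives 3.4.1) with $M=|C|^m$. □

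**Lemma 3.5.** *$N$ is continuous in measure.*

*Proof.* By (5), $\|y\|=\operatorname{ess\,sup}N(y)$ is a finite invariant norm on $\mathfrak S$, and
$$y\in\mathfrak S,\quad\mu'(\operatorname{supp}N(y))<1/d\quad\Longrightarrow\quad y=0.\tag{7}$$
Put $\varepsilon=1/(4d)$. Choose $\delta>0$ such that, whenever $\|f\|_0\le\delta$, some $y\in\mathfrak S$ satisfies $\|N(Tf-y)\|_0<\varepsilon$. Call $f$ *small* iff $\mu(\operatorname{supp}f)\le\delta$.

If $f$ is small, then $\|kf\|_0\le\delta$ for all $k$. So there are $y_k\in\mathfrak S$ with $\mu'\{N(Tf-y_k)>1/k\}<\varepsilon$. By (5), $\|y_k-y_l\|\le d(1/k+1/l)$. Thus $y_k$ converges to an element $\sigma(f)\in\mathfrak S$, and
$$\mu'\big(\operatorname{supp}N(Tf-\sigma(f))\big)\le\varepsilon.\tag{8}$$
By (7), property (8) determines $\sigma(f)$, so $\sigma$ is homogeneous and equivariant. Since $3\varepsilon<1/d$, it also follows from (7) that $\sigma(f+h)=\sigma(f)+\sigma(h)$ whenever $f$, $h$ and $f+h$ are small.

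Fix a finite partition $(P_i)$ of $\Omega$ into sets of measure at most $\delta$. The formula $f\mapsto\sum_i\sigma(1_{P_i}f)$ extends $\sigma$ linearly to $X_{\mathbb C}$. The extension is equivariant, because the small functions span $X_{\mathbb C}$. So $\|\sigma(\cdot)\|$ is an invariant seminorm, and $\sigma=0$ by Proposition 3.2.

Now let $f_k\to0$, fix $i$, and put $h_k=1_{P_i}f_k$. There are $y_k\in\mathfrak S$ with $Th_k-y_k\to0$. By (8), for every $s>0$ we eventually have $\mu'\{N(y_k)>s\}<1/d$. Then (5) gives $y_k\to0$, and so $Th_k\to0$. Summing over $i$, we get $Tf_k\to0$. □

**Lemma 3.6.** *There are $w\in R^+$ and maps $\tau_1,\dots,\tau_n$, with the properties listed in Theorem 3.1, such that*
$$N(f)\le w\max_i|f\circ\tau_i|,\qquad f\in X,\tag{9}$$
*where an empty maximum is $0$.*

*Proof.* Identify $\Omega$, up to null sets, with $\{0,1\}^{\mathbb N}$. For a Borel set $A$, let $s(A)\subset\Omega'$ be the support, with respect to $N$, of the space of functions in $X$ vanishing off $A$. Then $s(A\cup B)=s(A)\cup s(B)$ and $s(gA)=gs(A)$. By Lemmas 3.5 and 2.2, for every $\varepsilon>0$ there is $\delta\in(0,1)$ with
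$$\mu(A)\le\delta\quad\Longrightarrow\quad\mu'(s(A))\le\varepsilon.\tag{10}$$
Discard a null subset of $\Omega'$, so that $s$ preserves finite unions of clopen sets exactly. Let $F(x)$ be the set of those $\omega$ such that $x\in s(A)$ for all cylinders $A\ni\omega$. By compactness, $F(x)$ meets a clopen set $A$ iff $x\in s(A)$.

We claim that $I=\{x:F(x)\text{ is infinite}\}$ is null. Let $c_k(x)$ be the number of cylinders of length $k$ meeting $F(x)$. Select the cylinders of length $k$ independently, each with probability $\delta/2$, and let $B$ be their union. With probability at least $1/2$ we have $\mu(B)\le\delta$. The expectation of $\mu'(I\setminus s(B))$ is $\int_I(1-\delta/2)^{c_k}\,d\mu'$, which tends to $0$. So (10) gives $\mu'(I)\le2\varepsilon$, and the claim follows.

Enumerate $F(x)$ lexicographically, which is a measurable procedure, and put $s'(A)=\{x:F(x)\cap A\ne\emptyset\}$. For open $A$ we have $s'(A)\subset s(A)$. By outer regularity, $s'$ also maps sets of small measure to sets of small measure. Since $s$ and $s'$ preserve finite unions and agree on clopen sets, they agree on all Borel sets. Hence $F(gx)=gF(x)$ a.e. By ergodicity $F(x)$ has a constant number $n$ of elements $\tau_ix$, and the maps $\tau_i$ are nonsingular. Moreover, $\operatorname{supp}N(h)\subset s'(\operatorname{supp}h)$, that is,
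$$N(h)(x)=0\quad\text{for a.e. }x\text{ such that }h\text{ vanishes on }F(x).\tag{11}$$

Partition $\Omega'$ into countably many measurable sets $B_m$, for each of which there are disjoint cylinders $A_{m,1},\dots,A_{m,n}$ with $\tau_iB_m\subset A_{m,i}$. Put $w=\sum_iN(1_{A_{m,i}})$ on $B_m$. Let $f$ be countably valued. On the part of $B_m$ where $(f(\tau_ix))_i$ equals a given vector $\xi$, apply (11) to $f-\sum_i\xi_i1_{A_{m,i}}$. This gives (9). The general case follows by uniform approximation and Lemma 3.5. □

*Proof of Theorem 3.1.* By ergodicity $U(0)$ is constant, so we may suppose $U(0)=0$. The operator $V(f)=U(f)\vee U(-f)$ is convex, even, nonnegative and equivariant. Put
$$N(f)=\bigwedge_{s>0}s\big(1+V(f/s)\big).$$
By convexity, $N$ is an equivariant $R$-valued seminorm. At a point where $s(1+V(h/s))<1$ we have $s<1$ and $V(h)\le sV(h/s)<1$. So $V(h)<1$ on $\{N(h)<1\}$. We claim that

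3.1.1) if $N(h_k)\to0$ a.e. on a set $B$, then $U(f+h_k)\to U(f)$ a.e. on $B$.

Indeed, for $0<\theta<1/2$,
$$U(f\pm h_k)\le(1-2\theta)U(f)+\theta U(2f)+\theta V(h_k/\theta).$$
At a.e. point of $B$ the last term is eventually less than $\theta$. Letting $\theta\to0$ along a sequence, we get $\limsup_kU(f\pm h_k)\le U(f)$ on $B$. The claim follows, since $2U(f)\le U(f+h_k)+U(f-h_k)$.

Apply Lemma 3.6 to $N$, and keep the notation of its proof. For $x\in B_m$ and $\xi\in\mathbb Q^n$ put
$$p(x,\xi)=U\Big(\sum_i\xi_i1_{A_{m,i}}\Big)(x).$$
For a.e. $x$ this function is convex on $\mathbb Q^n$ with respect to rational combinations. So it is Lipschitz on bounded sets, and it extends to a convex function on $\mathbb R^n$. If $f$ has rational values, (1) follows from (11) and from 3.1.1) with a constant sequence. For general $f$ it follows by uniform approximation, using (9) and 3.1.1).

By (1), $U$ preserves a.e. convergence of sequences, so it is continuous in measure. Given $r\in X^+$, let $\gamma(x)$ be the maximum of the $2^n$ numbers $p(x,\pm r(\tau_1x),\dots,\pm r(\tau_nx))$. For $|f|\le r$ we have $-\gamma\le-U(-f)\le U(f)\le\gamma$. Thus $U$ is order bounded. If $U$ is linear, it is therefore order continuous. □

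For compact connected Lie groups the representation becomes explicit.

**Theorem 3.7.** *Let $K$ be a compact connected Lie group. Let $\Omega$ be a finite disjoint union of copies of a homogeneous space of $K$ of positive dimension, with the normalized invariant measure. An operator $U:L^0(\Omega)\to L^0(K)$ is convex and equivariant if and only if there are distinct points $\omega_1,\dots,\omega_n\in\Omega$ and a convex function $p:\mathbb R^n\to\mathbb R$ with*
$$Uf(k)=p\big(f(k\omega_1),\dots,f(k\omega_n)\big).\tag{12}$$
*If $U$ is linear, then so is $p$.*

*Proof.* The "if" part is clear. Since the circle subgroups of $K$ have dense union, one of them acts nontrivially on $\Omega$. The fixed points of any of its elements of infinite order form a proper analytic subset of each component, and so a null set. A circle contains a copy of $\mathbb Z^2$. Hence 2.1.1) and 2.1.3) hold, and Theorem 3.1 applies.

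The measurable map $k\mapsto k^{-1}F(k)$ is invariant under left translations. So it is a.e. equal to a fixed set $\{\omega_1,\dots,\omega_n\}$. After renumbering, we may suppose $\tau_ik=k\omega_i$.

Fix $\xi\in\mathbb Q^n$ and an open set $B\subset K$ so small that the sets $B\omega_i$ are disjoint. Put $f=\sum_i\xi_i1_{B\omega_i}$. For each $g\in K$ and a.e. $k\in B$,
$$p(gk,\xi)=U(gf)(gk)=Uf(k)=p(k,\xi).$$
Countably many such sets $B$ cover $K$. So $p(\cdot,\xi)$ is invariant, and hence constant. The same test functions show that $p$ is linear when $U$ is. □

**Corollary 3.8.** *(a) The linear maps of $L^0(\mathbb T^m)$ into itself, $m\ge1$, which commute with translations are the finite linear combinations of translations.*

*(b) For $d\ge2$, the convex $SO(d+1)$-equivariant maps of $L^0(S^d)$ into itself are the maps $Uf(x)=p(f(x),f(-x))$, with $p$ convex on $\mathbb R^2$.*

*Proof.* Part (a) is a particular case of Theorem 3.7. For (b), fix $e\in S^d$, with stabilizer $K_0$. Regard $L^0(S^d)$ as the space of right $K_0$-invariant functions on $K=SO(d+1)$. Then $N(f)$ and $s(A)$ in the proofs above are right $K_0$-invariant. So $F(kk_0)=F(k)$ a.e. for each $k_0\in K_0$, that is, $\{\omega_1,\dots,\omega_n\}$ is $K_0$-invariant. Since $d\ge2$, such a finite set is contained in $\{e,-e\}$. □

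**Theorem 3.9.** *Let an abelian group $G$ act freely, by measure-preserving transformations, on a nonatomic standard probability space $\Omega$. Suppose that its torsion subgroup is ergodic. Then the following are equivalent:*

3.9.1) *$G$ contains a copy of $\mathbb Z^2$;*

3.9.2) *every convex equivariant operator $X\to X$ is order bounded;*

3.9.3) *every linear equivariant operator $X\to X$ is order continuous;*

3.9.4) *every invariant real linear functional on $X$ is zero.*

*Proof.* By Theorem 3.1, 3.9.1) implies 3.9.2), which in turn implies 3.9.3). Assume 3.9.3), and let $\varphi$ be an invariant functional. The operator $f\mapsto\varphi(f)1$ is equivariant, so $\varphi$ is order bounded. As $\mu$ is nonatomic, $\varphi=0$.

Finally, 3.9.4) implies that $1$ is a finite sum $\sum_j(f_j-g_jf_j)$. If 3.9.1) fails, the $g_j$ generate a group $E\times\langle t\rangle$ with $E$ finite. Averaging over $E$, we obtain $1=h-th$ for some $h\in X$. This is impossible, because $h$ and $th$ have the same distribution. □

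For example, let $1,\alpha,\beta$ be rationally independent. Order boundedness is automatic for the group $G_0$ of translations of $\mathbb R/\mathbb Z$ generated by the dyadic rationals, $\alpha$ and $\beta$. It is not automatic if $\beta$ is omitted, nor for the translations of the compact group $\{0,1\}^{\mathbb N}$.

**Remark 2.** (a) *Ergodicity cannot be dropped from 2.1.2).* Let $G_0$ act on $\Omega=\mathbb R/\mathbb Z$, and trivially on $\Omega'=\mathbb T^2$. Let $u,v$ be the translations by $\alpha,\beta$, and put $\mathcal D=\mathbb C[u^{\pm1},v^{\pm1}]$. Let $M$ be the quotient of $X_{\mathbb C}$ by the span of the functions $f-hf$, with $h$ dyadic.

Take $f_0\in L^2(\Omega)$ with no vanishing Fourier coefficient. If $a\in\mathcal D$ and $af_0=0$ in $M$, then the average of $af_0$ over some finite dyadic subgroup is zero. So the Laurent polynomial $a$ vanishes on a dense subset of $\mathbb T^2$, and $a=0$.

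Let $u,v$ act on $R_{\mathbb C}$ as multiplication by the coordinates. Then $R_{\mathbb C}$ is a vector space over the fraction field of $\mathcal D$, and hence an injective $\mathcal D$-module. So there is a $\mathcal D$-linear map $L:M\to R_{\mathbb C}$ with $Lf_0=1$. The operator $U(f)=|Lf|$ on $X$ is sublinear, invariant and nonzero. It vanishes on trigonometric polynomials, since they are torsion elements over $\mathcal D$. If $U$ were locally order bounded at some point, then $\operatorname{Re}L$ and $\operatorname{Im}L$ would be order bounded, hence order continuous, hence zero.

(b) *Compactness cannot be dropped from Theorem 3.7.* Let $X_1\subset L^0(\mathbb R)$ consist of the functions vanishing on some left half-line. Every nonzero finite combination of translations is bijective on $X_1$, by a locally finite Neumann series. So $X_1$ is an injective module over the group algebra of $\mathbb R$, which is an integral domain. Hence there is a linear projection of $L^0(\mathbb R)$ onto $X_1$ commuting with translations. It is not order continuous, because $X_1$ is a proper order dense ideal.

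(c) We do not know whether order boundedness is automatic for free ergodic actions of $\mathbb Z^2$ itself, or for the translations of the $p$-adic integers.

## 4. Applications to Optimization Problems

In the setting of Theorem 3.1, the equivariant subdifferential and the order continuous equivariant subdifferential of [2] coincide. Moreover, the local order boundedness hypotheses of [2] hold for all everywhere defined convex equivariant operators. For compact Lie groups we can also identify the multipliers.

From now on, $K$ is a nontrivial compact connected Lie group and $X=L^0(K)$. A *finite difference operator* is a map $Lf(k)=\sum_{j=1}^ma_jf(kt_j)$, with $a_j\in\mathbb R$ and $t_j\in K$. It is equivariant and order continuous.

**Theorem 4.1** (Sandwich theorem). *If $U,V:X\to X$ are convex and equivariant and $U+V\ge0$, then there are a finite difference operator $L$ and $u_0\in\mathbb R$ with*
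$$-V(f)\le L(f)-u_0\le U(f)\quad\text{for all }f\in X.$$

*Proof.* Represent $U$ and $V$ as in (12), with the same distinct points $t_j$ and with convex functions $p$ and $\tilde p$. Testing on functions that are constant near each $t_j$, we get $p+\tilde p\ge0$. An affine function between $-\tilde p$ and $p$ gives $L$ and $u_0$. □

We now treat programs with both convex and linear constraints.

**Assumptions 4.2.** Let $K$ act linearly on a real vector space $\mathcal Z$, and let $D\subset\mathcal Z$ be convex and invariant. Let $U_0,\dots,U_q:D\to X$ be convex and equivariant, and let $U_{q+1},\dots,U_{q+n}:\mathcal Z\to X$ be linear and equivariant, where $q+n\ge1$. For $w\in X^{q+n}$ put
$$D(w)=\{z\in D:\ U_i(z)\le w_i\text{ for }1\le i\le q,\ \ U_i(z)=w_i\text{ for }i>q\}.$$
We suppose that:

4.2.1) $0$ is an algebraic interior point of $W=\{w:D(w)\ne\emptyset\}$;

4.2.2) $U_0$ is lower order bounded on $D(0)$.

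No order or topology is given on $\mathcal Z$. As an example, take $K=\mathbb T$, $D=\mathcal Z=X^2$ and the single linear constraint $(u-1)f_1+(v-1)f_2$, where the translations $u,v$ generate a copy of $\mathbb Z^2$. Then 4.2.1) holds by (2).

**Theorem 4.3** (Farkas-type theorem). *Under Assumptions 4.2, the value function $V(w)=\bigwedge\{U_0(z):z\in D(w)\}$ exists for every $w\in X^{q+n}$ and has the form (12). There are finite difference operators $L_1,\dots,L_{q+n}$, positive for $i\le q$, such that*
$$U_0(z)+\sum_{i=1}^{q+n}L_i\big(U_i(z)\big)\ge V(0)\quad\text{for all }z\in D.\tag{13}$$

*Proof.* Identify $X^{q+n}$ with $L^0(\Omega)$, where $\Omega$ consists of $q+n$ copies of $K$. The set $W$ is convex and invariant, so $W=X^{q+n}$ by Remark 1. Fix $w$ and $z'\in D(-w)$. For $z\in D(w)$ we have $(z+z')/2\in D(0)$. By convexity and 4.2.2), $U_0$ is lower order bounded on $D(w)$. Thus $V$ is well defined, convex and equivariant, and Theorem 3.7 applies to it.

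A subgradient at $0$ of the function $p$ in (12) gives finite difference operators $L_i$ with
$$V(0)-\sum_iL_i(w_i)\le V(w)\quad\text{for all }w.$$
For $i\le q$, the function $V$ is decreasing in $w_i$, so $L_i$ is positive. Given $z\in D$, take $w_i=U_i(z)$ for all $i$. Then $V(w)\le U_0(z)$, and (13) follows. □

**Corollary 4.4** (Kuhn-Tucker-type theorem). *Under Assumptions 4.2, let $z_0$ minimize $U_0$ on $D(0)$, and let $L_i$ be as in Theorem 4.3. Then*
$$U_0(z_0)+\sum_iL_i'\big(U_i(z_0)\big)\le U_0(z_0)+\sum_iL_i\big(U_i(z_0)\big)\le U_0(z)+\sum_iL_i\big(U_i(z)\big)$$
*for all $z\in D$ and all linear operators $L_i':X\to X$ that are positive for $i\le q$.*

*Proof.* Since $z_0\in D(0)$, both sums evaluated at $z_0$ are nonpositive. Since $U_0(z_0)=V(0)$, inequality (13) shows that the second of them is zero. The assertion now follows from (13). □
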